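# Rare Parameter Faults and Approximate Counting over the Reals

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the stored parameters of a neural network are perturbed at random, the probability that the network becomes unsafe is the volume of a set defined by an existential formula over the reals. This volume can be doubly exponentially small, so sampling and grid methods give no useful relative estimate.

We prove the real analogue of Stockmeyer's theorem on approximate counting. The volume of any existentially defined subset of the unit cube can be approximated within a factor $1+\varepsilon$ in randomised polynomial time with an oracle for the third level of the real polynomial hierarchy. Approximation within a singly exponential factor is equivalent to $\exists\mathbb R$ under randomised Turing reductions. Exponentially small relative error is attainable in polynomial space, and in the counting hierarchy.

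The main step is geometric. Up to a singly exponential factor, the volume is the largest value of a product of distances determined by complex critical values. Its proof uses the Schwarz lemma for variations of Hodge structure.

## 1 Introduction

Let $N_\theta$ be a ReLU network whose parameter vector $\theta$ is drawn uniformly from a box. Call $\theta$ a failure if some admissible input drives $N_\theta$ into an unsafe region. Wurm [Wu] proved that deciding whether a failure exists is $\exists\mathbb R$-complete, and asked about the counting versions of this and related problems. For a reliability engineer the counting version is the relevant one, since a safety requirement bounds the probability of failure.

Over the Booleans, approximate counting is little harder than deciding. Stockmeyer [St] showed that the number of solutions of a formula can be approximated within the polynomial hierarchy, however rare the solutions are. Over the reals, consider
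$$0\le\theta_1\le\tfrac12,\qquad 0\le\theta_{i+1}\le\theta_i^2\quad(1\le i<n).$$
A network of identity nodes can test these conditions. Their probability is positive and at most $2^{-2^{n-1}}$. A grid that resolves such sets has points of exponential bit length, which are too long to hash. Rescaling the axes repairs this example, but a general failure set is thin along curved directions that are not given to us.

We show that every existentially defined set has coordinates in which rescaling does suffice. The $i$-th coordinate of a point $x$ is the distance from $x_i$ to a finite set that depends on $x_1,\dots,x_{i-1}$. This change of coordinates preserves volume, counted with multiplicity. Afterwards a grid of floating-point numbers of polynomial length is fine enough.

The difficulty is to choose the finite sets. A cylindrical decomposition constructs each from the previous one, and their descriptions grow exponentially. We take all of them directly from the complex critical points of a single polynomial. Hodge theory then shows that mass cannot concentrate anywhere else.

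### 1.1 Contributions

**(C1)** The volume of an existentially defined set can be approximated within a factor $1+\varepsilon$ in randomised polynomial time with a $\Sigma_3\mathbb R$ oracle (Theorem 3.3(i)). The dimension is part of the input, and no convexity, smoothness or conditioning is assumed.

**(C2)** An $\exists\mathbb R$ oracle suffices for a factor $2^{\mathrm{poly}}$. Approximation within any factor is $\exists\mathbb R$-hard, already for failure probabilities of identity networks (Theorem 3.3(ii), Corollary 3.4).

**(C3)** Polynomially many significant digits of the volume can be approximated in polynomial space, and in the counting hierarchy (Theorem 3.3(iii)).

**(C4)** These results rest on an inequality that bounds the volume of a set from below by data attached to one of its points (Theorem 4.3).

### 1.2 Related work

Koiran [Ko] approximates volumes of definable sets with additive error, and Chistikov, Dimitrova and Majumdar [CDM] apply hashing to discretised linear arithmetic. For polynomial constraints, obtaining relative error from a uniform grid takes doubly exponential time. Henrion, Lasserre and Savorgnan [HLS] give a convergent semidefinite hierarchy. We know of no earlier polynomial-space bound for relative approximation of general semialgebraic volumes.

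The closest work is that of Lairez, Mezzarobba and Safey El Din [LMS], who compute the volume of a fixed compact semialgebraic set in time nearly linear in the number of digits. We take two ideas from them: smoothing the product of the constraints, and treating volumes of slices as periods with singularities at critical values. We need bounds on these periods that are uniform in the dimension and the coefficients. Uniform estimates of a different kind, for zeros of Abelian integrals, appear in [BNY]. A qualitative ancestor of Theorem 4.3 is Varchenko's theorem that the complex singularity exponent is constant when the Milnor number is [Va].

Exact counting of finite real solution sets was studied by Meer [Mee]. Recent preprints place $\exists\mathbb R$ in the counting hierarchy [Mei, OAI], and [Mei] treats every fixed level of the real hierarchy. We use that result only for the last clause of Theorem 3.3(iii).

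For networks, safety under random weights is studied algorithmically in [WLPK], and under random inputs in [BLS]. Discrete counting problems are classified in [BCCW], and quadrature is reduced to Boolean counting in [FGZ].

## 2 Preliminaries

Formulas are in the language of ordered fields, with integer coefficients in binary. The class $\Sigma_k\mathbb R$ consists of the problems reducible to the truth of sentences with $k$ quantifier blocks, the first existential [SS]. Thus $\Sigma_1\mathbb R=\exists\mathbb R$. Each of these classes lies in PSPACE [Re].

Sizes are measured against a parameter $\ell$. A quantity is *exponential* if it is at most $2^{\mathrm{poly}(\ell)}$, and *doubly exponential* if it is at most $2^{2^{\mathrm{poly}(\ell)}}$. Each such polynomial depends only on the place in the argument where it occurs, so the algorithms can use these bounds. By repeated squaring, $2^{\pm k}$ has a short existential definition in terms of the bits of $k$.

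Call a formula, or the set it defines, *tame* if it has a bounded number of quantifier blocks and polynomially many variables, and if the number, degrees and coefficient lengths of its polynomials are exponential.

**Theorem 2.1** (Quantifier elimination; [Re], [BPR, Thm. 14.16]). *Every tame formula is equivalent to a quantifier-free tame formula.*

We use two consequences. The second follows from Cauchy's bound on roots.

- **(T1)** A tame set meets each axis-parallel line in exponentially many points and intervals.
- **(T2)** If a tame subset of $\mathbb R$ has a finite non-zero supremum or infimum $a$, then $|a|$ and $1/|a|$ are doubly exponential.

**Theorem 2.2** (Approximate counting; [St, JVV]). *The size of a set $\mathcal L\subseteq\{0,1\}^a$ can be approximated within a factor $1+\varepsilon$, with probability at least $9/10$, in time polynomial in $a$ and $1/\varepsilon$. The algorithm accesses $\mathcal L$ only by asking whether a given affine map over $\mathbb F_2$ vanishes on at least $j$ of its elements, for polynomially bounded $j$.*

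**Theorem 2.3** (Schwarz lemma for Hodge structures; [GS, Si], see also [SaS]). *Consider a polarised variation of Hodge structure of rank $b$ on the unit disc, with Hodge types $(p,a-p)$, $0\le p\le a$. The Hodge norm of a flat section $c$ satisfies*
$$\|c\|_t\le \exp(2a\sqrt b)\,\|c\|_0\qquad(|t|\le\tfrac12).$$

The dependence on $b$ matters here, so we recall where the constant comes from. Let $\Phi\,dt$ be the Higgs field, and let $|\cdot|$ be the Hilbert–Schmidt norm. Where $\Phi\ne0$, the curvature formula gives
$$\partial_t\partial_{\bar t}\log|\Phi|^2\ge|[\Phi^*,\Phi]|^2/|\Phi|^2.$$
Let $P$ act as multiplication by $p$ on the part of type $(p,a-p)$. Then
$$|\Phi|^2=\operatorname{tr}(P[\Phi^*,\Phi])\le a\sqrt b\,|[\Phi^*,\Phi]|.$$
Ahlfors' lemma yields $|\Phi|\le a\sqrt{2b}/(1-|t|^2)$. Flatness gives $|d\log\|c\||\le2|\Phi|\,|dt|$, and integration gives the stated bound.

### 2.1 Choosing large constants

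The next lemma turns a qualitative limit into a quantitative one.

**Lemma 2.4.** *Let $Y_{x,r}\subseteq[-B,B]^k$ be a tame family, with $x$ in a tame set and $r\ge1$. Let $B$ and $1/\eta$ be doubly exponential. Suppose that for every $\rho>0$ and all sufficiently large $r$, no $Y_{x,r}$ contains an axis-parallel cube of side $\rho$. Then there is a doubly exponential $r_0$ such that $\operatorname{vol}Y_{x,r}\le\eta$ for all $x$ and all $r\ge r_0$.*

*Proof.* For a member $Y$ of the family put
$$Y^{(j)}=\{y:\ y+[0,\rho]^j\times\{0\}^{k-j}\subseteq Y\}.$$
These sets are tame, with $x,r,\rho$ as additional variables. By (T1), each axis-parallel line meets them in at most $K$ intervals, where $K$ is exponential and independent of $x,r,\rho$.

Passing from $Y^{(j-1)}$ to $Y^{(j)}$ removes length at most $\rho$ from each interval in direction $j$. So if $Y^{(k)}$ is empty, then $\operatorname{vol}Y\le kK\rho(2B)^{k-1}$. Choose a power of two $\rho$, with $1/\rho$ doubly exponential, that makes this at most $\eta$. The set of $r$ for which some $Y_{x,r}$ contains a cube of this side is tame and bounded. Now apply (T2). ∎

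## 3 The counting problems

**Problem 3.1** (Volume). Given an existential formula $\varphi(x_1,\dots,x_n)$, approximate
$$V=\operatorname{vol}S,\qquad S=\{x\in[0,1]^n:\varphi(x)\}.$$

**Problem 3.2** (FaultProb$(F)$). Given a parameterised $F$-architecture, a parameter box $W$ and LP specifications $A,B$, all as in [Wu], approximate
$$\Pr_{\theta\in W}\bigl[\exists x\in A:\ N_\theta(x)\in B\bigr].$$
The parameters are independent and uniform in their intervals, and a parameter may be read on several edges.

Outputs are floating-point numbers with mantissa and exponent in binary. An approximation *within a factor* $\alpha$ lies between $V/\alpha$ and $\alpha V$. In particular it is zero exactly when $V$ is. Randomised algorithms succeed with probability at least $2/3$.

**Theorem 3.3.** *Volume can be approximated*

1. *(i) within a factor $1+\varepsilon$, in randomised time polynomial in $|\varphi|$ and $1/\varepsilon$, with an oracle in $\Sigma_3\mathbb R$;*
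2. *(ii) within a factor $2^{\mathrm{poly}(|\varphi|)}$, in randomised polynomial time, with an oracle in $\exists\mathbb R$;*
3. *(iii) within a factor $1+\varepsilon$, deterministically, in space polynomial in $|\varphi|$ and $\log(1/\varepsilon)$, and also in time polynomial in these quantities with an oracle in the counting hierarchy.*

The proof occupies Sections 4 to 6.

**Corollary 3.4.** *Let $F$ be a finite set of semialgebraic activations defined over $\mathbb Q$. All three bounds hold for FaultProb$(F)$. Approximating FaultProb$(\{\mathrm{id}\})$ within any factor is $\exists\mathbb R$-hard.*

*Proof.* Rescale the uncertain parameters to $[0,1]$, and quantify the input and the node values existentially. This gives an instance of Volume.

Deciding whether a non-zero integer polynomial $f$ of bounded degree is positive somewhere on a cube is $\exists\mathbb R$-complete [SS, §2.3]. Build an identity network with its input fixed to $1$ and one path for each monomial of $f$. The edges of the path carry the variables of the monomial as parameters, followed by its coefficient. Pad the paths to equal length and add their values. The output is $f(\theta)$. The event $f(\theta)\ge0$ has positive probability exactly when $f$ is positive somewhere on the cube. ∎

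**Practical reading.** The logarithm of a failure probability can be exponentially large in absolute value. Part (ii) determines it up to a polynomial additive error, using only a solver for the worst-case fault problem of [Wu]. Part (i) also gives conditional probabilities, as quotients of two volumes, however rare the conditioning event is. These are complexity bounds, and we make no claim of practical efficiency.

## 4 Where mass can concentrate

Fix $\varphi$ and a power of two $\varepsilon\le1/32$, and put $\ell=|\varphi|+\log(1/\varepsilon)$. If $V>0$, then $S$ contains a cube. By (T2) there is therefore a power of two $v_0$, with $1/v_0$ doubly exponential, such that $V=0$ or $V\ge v_0$. Write $V^*=\max(V,v_0)$.

Introducing variables for intermediate values in the usual way [SS, Lemma 1.6], we may assume
$$S=\{x\in\mathbb R^n:\ \exists w\in\mathbb R^m\ \ g(x,w)=0\},$$
where $m\ge1$ and $g$ is a sum of squares of integer polynomials of degree at most two. Let $\xi=(x,w,s)$ range over $\mathbb R^{n'}$, where $n'=n+m+1$.

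### 4.1 Reduction to one polynomial

We first replace the projection by a body whose fibres have controlled volume.

**Lemma 4.1.** *In polynomial time one can construct an existential formula for a set $S'\subseteq S$ with $\operatorname{vol}(S\setminus S')\le\varepsilon v_0$, and an arithmetic circuit for an integer polynomial*
$$Q(\xi)=1+\sum_{j=1}^{n'}\xi_j^D-\Lambda H(\xi)^2.$$
*Here $\Lambda>0$, and $D$ is even, polynomially bounded and at least $2\deg H+n'+1$. Moreover, there is a bounded tame union $\Omega$ of connected components of $\{H\ne0\}$ such that $\Omega'=\Omega\cap\{Q<0\}$ satisfies:*

- *(a) the fibre of $\Omega'$ over each $x\in S'$ has volume at least $1$;*
- *(b) $\operatorname{vol}\Omega'\le4\cdot3^mV^*$.*

*Proof.* We choose doubly exponential powers of two $R,\lambda,\Lambda$, in this order.

Let $S'$ consist of the points of $S$ that have a witness with $|w|\le R$. As $R$ grows, $S\setminus S'$ decreases to the empty set. By Lemma 2.4, choose $R\ge\sqrt m$ so that its volume is at most $\varepsilon v_0$.

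Put $G=\lambda g+|w|^2$ and
$$S^+=\{x\in(-1,2)^n:\ \exists w\ \ G(x,w)<14R^2\}.$$
As $\lambda$ grows, $S^+\setminus S$ decreases to the empty set, because the witnesses stay bounded. By Lemma 2.4, choose $\lambda$ so that its volume is at most $v_0$.

Let $J$ be the determinant of the Hessian of $G$ with respect to $w$. Let $\Omega$ be the set on which all the polynomials
$$(x_j+1)(2-x_j),\qquad \partial_{w_j}G\,(1-\partial_{w_j}G),\qquad 14R^2-G,\qquad J^2-s^2$$
are positive, and let $H$ be their product. Then $\Omega$ lies in a box of doubly exponential size, and $H$ has polynomial degree and a circuit of polynomial size. Integrating over $s$ and applying the area formula gives
$$\operatorname{vol}\Omega_x=2\int_{(0,1)^m}\#\{w:\ \nabla_wG=a,\ J\ne0,\ G<14R^2\}\,da$$
for $x\in(-1,2)^n$. By Bézout's theorem this is at most $2\cdot3^m$, and it vanishes outside $S^+$. This proves (b).

Let $x\in S'$ and $a\in(0,1)^m$. The function $\lambda g+|w-a/2|^2$ attains a minimum of at most $4R^2$. A minimiser satisfies $\nabla_wG=a$, $|w|\le3R$ and $G\le13R^2$. By Sard's theorem it has $J\ne0$ for almost every $a$. Hence $\operatorname{vol}\Omega_x\ge2$.

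Finally fix $D$, and consider the sets $\Omega_x\cap\{Q\ge0\}$ for $x\in[0,1]^n$. If they contained cubes of a fixed side for arbitrarily large $\Lambda$, compactness would give an $x\in[0,1]^n$ with $H(x,\cdot)\equiv0$. But no factor of $H(x,\cdot)$ vanishes identically. For the factors involving $G$, this follows from $G\ge|w|^2$. By Lemma 2.4, choose $\Lambda$ so that all these sets have volume at most $1$. This proves (a). ∎

### 4.2 Distances to critical values

For $1\le i\le n$ split the variables as $\xi=(p,t,y)$, where $p=(x_1,\dots,x_{i-1})$ and $t=x_i$. The vector $y$ has $\mu=n'-i\ge2$ coordinates.

**Definition 4.2.** Put
$$C_i(p)=\{t\in\mathbb C:\ \exists y\in\mathbb C^\mu\ \ Q(p,t,y)=0,\ \nabla_yQ(p,t,y)=0\},$$
$$Z_i(p)=\{0\}\cup\operatorname{Re}C_i(p),\qquad d_i(x)=\operatorname{dist}\bigl(x_i,Z_i(x_1,\dots,x_{i-1})\bigr).$$

Up to constants, the equations defining $C_i(p)$ have leading forms $t^D+\sum_j y_j^D$ and $y_1^{D-1},\dots,y_\mu^{D-1}$. These have no common zero other than the origin. So the system has finitely many solutions for every $p$, and
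$$|Z_i(p)|\le K_0:=D^{n'}+1.$$
The relation $z\in Z_i(p)$ has an existential definition of polynomial length. Since $0\in Z_i(p)$, we have $d_i\le1$ on the unit cube.

**Theorem 4.3.** *Let $\delta\le1$ be a power of two with $1/\delta$ doubly exponential. There is an exponential $K_1$ such that every $x\in S'$ with $d_1(x),\dots,d_n(x)\ge\delta$ satisfies*
$$d_1(x)\cdots d_n(x)\le K_1V^*.$$

Let $f_i(p,t)$ be the volume of $\{y:(p,t,y)\in\Omega'\}$, and let $f_0=\operatorname{vol}\Omega'$. Thus $f_{i-1}(p)=\int_{\mathbb R}f_i(p,t)\,dt$. The theorem will follow from a bound on the analytic continuation of these functions.

**Lemma 4.4.** *There is a doubly exponential $M$ with the following property. Let $p\in[0,1]^{i-1}$ and $t_0\in[0,1]$, and suppose $r=\operatorname{dist}(t_0,Z_i(p))\ge\delta$. Then $f_i(p,\cdot)$ extends holomorphically to the disc $|t-t_0|<r$, and the extension has modulus at most $M$ for $|t-t_0|\le r/2$.*

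*Proof.* Let $\mathcal K$ be the set of $(p,t)\in[0,1]^{i-1}\times\mathbb C$ with $|t|\le2$ and $\operatorname{dist}(t,C_i(p))\ge\delta/2$. It is tame. It is also compact, because isolated solutions of a square holomorphic system persist under small changes of $p$. It contains all pairs $(p,t)$ for which the bound is claimed.

*The derivative is a period.* Let $X_t\subset\mathbb P^\mu(\mathbb C)$ be the projective closure of $\{y:Q(p,t,y)=0\}$. It is smooth at infinity, since the leading form is $\sum y_j^D$. Hence it is smooth for $t\notin C_i(p)$, and in particular for $|t-t_0|<r$. Give it the Fubini–Study metric. Its volume is $D$ times that of a hyperplane.

For real $t$ in this disc, let $\gamma_t$ be the set of real $y$ with $Q(p,t,y)=0$ and $(p,t,y)\in\Omega$. On real points, $Q\le0$ implies $H\ne0$. So $\gamma_t$ is a union of components of the compact smooth real locus of $X_t$. It bounds the slice of $\Omega'$, and it moves by an isotopy as $t$ varies. With the boundary orientation,
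$$\partial_tf_i(p,t)=-\int_{\gamma_t}\frac{\partial_tQ}{|\nabla_yQ|}\,d\mathrm{area}=\int_{\gamma_t}\omega_t,\qquad \omega_t=-\operatorname{Res}\frac{\partial_tQ\;dy_1\wedge\dots\wedge dy_\mu}{Q}.$$
The numerator has degree at most $2\deg H\le D-\mu-1$ in $y$. Therefore $\omega_t$ is a holomorphic form on all of $X_t$.

Transporting the class of $\gamma_{t_0}$ over the complex disc extends this period holomorphically. Let $c$ be the primitive part of the Poincaré dual of that class. It is a flat section of the polarised variation $H^{\mu-1}_{\mathrm{prim}}(X_t)$, whose rank is at most $D^\mu$. On primitive middle cohomology, the Hodge norm is the $L^2$ norm of the harmonic representative. Since $\omega_t$ is primitive, Cauchy–Schwarz and Theorem 2.3 give
$$|\partial_tf_i(p,t)|\le\|\omega_t\|_{L^2}\,\|c\|_t\le\exp(2\mu D^{\mu/2})\,\|\omega_t\|_{L^2}\,\|c\|_{t_0}\tag{1}$$
for $|t-t_0|\le r/2$. The first factor is doubly exponential. We now bound the other two.

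*The norm of the form.* The pointwise norm of $\omega_t$ is continuous on the compact family of hypersurfaces over $\mathcal K$. Its values on the affine parts form a bounded tame set. By (T2) they are doubly exponential, and hence so is $\|\omega_t\|_{L^2}$.

*The norm of the cycle.* We construct a closed form dual to $\gamma_t$, for real $(p,t)\in\mathcal K$. Write affine points of $X_t$ as $y=u+\mathrm iv$, and put $a(u)=\nabla_yQ(p,t,u)$. Call $\rho\in(0,1]$ *admissible* if, for all real $(p,t)\in\mathcal K$ and all such points with $|v|\le\rho$,
$$H(p,t,u)\ne0,\qquad a(u)\ne0,\qquad v\text{ is not a non-zero multiple of }a(u).$$

Every sufficiently small $\rho$ is admissible. Indeed, the points with $|v|\le1$ form a compact family, since $D$ is even. A sequence of violations with $v\to0$ would accumulate at a real point of some $X_t$, where $H\ne0$ and $a\ne0$. So eventually only the third condition could fail. This is excluded by
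$$0=\operatorname{Im}Q(p,t,u+\mathrm iv)=\langle a(u),v\rangle+O(|v|^3).$$
Admissibility is a tame condition and passes to smaller $\rho$. By (T2) we can fix an admissible power of two $\rho$ with $1/\rho$ doubly exponential.

Put $\chi=\max(0,\rho^2-|v|^2)^3$ and $V_+=v+\chi a(u)$. Put $V_-=v-\chi a(u)$ if $(p,t,u)\in\Omega$, and $V_-=V_+$ otherwise. By admissibility these are nowhere vanishing $C^2$ maps from the affine part of $X_t$ to $\mathbb R^\mu$. They agree outside a compact set. Let $\sigma$ be the rotation-invariant volume form of total mass one on the unit sphere of $\mathbb R^\mu$. Then
$$\tau=(V_+/|V_+|)^*\sigma-(V_-/|V_-|)^*\sigma$$
extends by zero to a closed $C^1$ form on $X_t$.

We claim that $\tau$ is dual to $\pm\gamma_t$. Decreasing $\rho$ is a homotopy through pairs of maps that agree outside a fixed compact set, so it preserves the class of $\tau$. For small $\rho$, the support of $\tau$ lies in a tubular neighbourhood of $\gamma_t$. Fibre this neighbourhood by sending $u+\mathrm iv$ to the point $u_0\in\gamma_t$ nearest to $u$. The fibre over $u_0$ is parametrised by the component $v'$ of $v$ tangent to $\gamma_t$ at $u_0$, and on it
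$$V_\pm=v'\pm\chi a(u_0)+O(|v'|^2).$$
Since $v'\perp a(u_0)$, a linear homotopy removes the error term without meeting zero. After normalisation, the two resulting maps cover opposite hemispheres and agree on the equator. So $\tau$ has integral $\pm1$ on each fibre. The sign is the same everywhere, because $a(u_0)$ is the outward normal that orients $\gamma_t$. Thus $\tau$ is a Thom form up to sign, which proves the claim.

For our fixed $\rho$, the pointwise norm of $\tau$ is bounded over all real $(p,t)\in\mathcal K$ by compactness. Apart from the normalising constant of $\sigma$, which is exponential, its values form a tame set. By (T2), $\|\tau\|_{L^2}$ is doubly exponential. Harmonic projection and primitive projection are both orthogonal, so $\|c\|_{t_0}\le\|\tau\|_{L^2}$.

All factors in (1) are now doubly exponential. So is $f_i(p,t_0)$, since $\Omega$ lies in a box of doubly exponential size. Integrating (1) proves the lemma. ∎

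*Proof of Theorem 4.3.* Choose an exponential integer $e\ge1$ with $nM2^{-e}\le v_0$. In the setting of Lemma 4.4, let $P$ be the Taylor polynomial of degree $e$ of $f_i(p,\cdot)$ at $t_0$. On $I=[t_0-r/4,t_0+r/4]$, Cauchy's estimates give $|f_i-P|\le M2^{-e}$.

By Markov's inequality, $|P'|\le2e^2\max_I|P|/|I|$ on $I$. So $|P|$ is at least half its maximum on a subinterval of length $|I|/(4e^2)$, and
$$|I|\max_I|P|\le8e^2\int_I|P|.$$
Since $P(t_0)=f_i(p,t_0)$ and $f_i\ge0$ on the real line, we obtain
$$r\,f_i(p,t_0)\le16e^2\bigl(f_{i-1}(p)+M2^{-e}\bigr).$$
Apply this to $x$ for $i=n,\dots,1$. Using $d_i(x)\le1$ and Lemma 4.1,
$$\prod_id_i(x)\le f_n(x)\prod_id_i(x)\le(16e^2)^n(f_0+nM2^{-e})\le(16e^2)^n(4\cdot3^m+1)V^*.\qquad∎$$

**Remark 4.5** (Why complex points appear). For small $\eta$, the region $0<y<\eta^2/((t-\frac12)^2+\eta^2)$ has most of its area within $O(\eta)$ of $t=\frac12$. Its boundary has no vertical tangent there. The concentration is signalled by the singularities at $\frac12\pm\mathrm i\eta$. Theorem 4.3 says that such signals suffice in every dimension.

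## 5 From a volume to a finite sum

Choose $\delta=2^{-\kappa}$, with $\kappa$ exponential, so that $2nK_0\delta\le\varepsilon v_0$. The points of the unit cube with some $d_i<\delta$ then have total volume at most $\varepsilon v_0$. For $c\in(0,\infty)^n$ put
$$Y_c=\{x\in S':\ d_i(x)=c_i\text{ for all }i\},\qquad\nu(c)=|Y_c|\le(2K_0)^n.$$

Partition $[\delta,1)^n$ into the $\kappa^n$ boxes
$$B_k=\prod_{i=1}^n[2^{-k_i},2^{1-k_i}),\qquad k\in\{1,\dots,\kappa\}^n.$$
The volume of $B_k$ is $2^{-|k|}$, where $|k|=\sum k_i$. For a power of two $L$, let $\Gamma_k\subset B_k$ consist of the points $c_i=2^{-k_i}(1+j_i/L)$ with $0\le j_i<L$. When $L$ is exponential, these points have descriptions of polynomial length.

**Proposition 5.1.** *For a suitable exponential $L$, the number*
$$\widetilde V=L^{-n}\sum_k2^{-|k|}\sum_{c\in\Gamma_k}\nu(c)$$
*satisfies $|\widetilde V-V|\le3\varepsilon V^*$.*

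*Proof.* The distance to a finite subset of $\mathbb R$ is piecewise linear with slopes $\pm1$. Changing variables successively in $x_n,\dots,x_1$ therefore gives
$$V-2\varepsilon v_0\le\int_{[\delta,1)^n}\nu(c)\,dc\le V.\tag{2}$$

We next bound the variation of $\nu$ on an axis-parallel line. Call a point $c$ of the line *regular* if, for all sufficiently small $\alpha>0$, every $c'$ on the line sufficiently close to $c$ has two properties:

- each point of $Y_{c'}$ is within $\alpha$ of a point of $Y_c$;
- each point of $Y_c$ is within $\alpha$ of exactly one point of $Y_{c'}$.

Then $\nu$ is constant near a regular point. By semialgebraic cell decomposition, only finitely many points of the line are irregular. Regularity is a tame condition on $c$, so by (T1) their number is exponential. Hence the variation of $\nu$ on every such line is at most some exponential $K_2$.

Replace integration by summation one coordinate at a time. The averages of $\nu$ over $B_k$ and over $\Gamma_k$ then differ by at most $nK_2/L$. If $\nu$ vanishes on $B_k$, there is no error. Otherwise Theorem 4.3 gives $\operatorname{vol}B_k\le K_1V^*$. The total error is thus at most $\kappa^nK_1V^*nK_2/L$. Choose $L$ so that this is at most $\varepsilon V^*$. ∎

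The coarse approximation needs nothing further.

*Proof of Theorem 3.3(ii).* Take $\varepsilon=1/32$. Let $E$ be the set of $c\in[\delta,1)^n$ for which there are $x\in S'$ and $z_i\in Z_i(x_1,\dots,x_{i-1})$ with $|x_i-z_i|=c_i$ for all $i$. We do not require $z_i$ to be nearest to $x_i$. So $E$ has an existential definition of polynomial length, and it contains every $c\in[\delta,1)^n$ with $\nu(c)>0$.

For a finite set $Z$ and $f\ge0$,
$$\int_0^\infty\sum_{z\in Z}\bigl(f(z+c)+f(z-c)\bigr)\,dc=|Z|\int f.$$
Applying this in each coordinate gives $\operatorname{vol}E\le K_0^nV$.

If $V>0$, then by (2) some box $B^*$ has $\int_{B^*}\nu\ge V/(2\kappa^n)$. Let $K$ be an exponential power of two that is at least $100$, $K_1$ and $2\kappa^n(2K_0)^n$. Then
$$V/K\le\operatorname{vol}(E\cap B^*)\le\operatorname{vol}B^*\le KV.$$
So $E$ has density at least $K^{-2}$ in $B^*$. Call a box *oversized* if its volume exceeds $K^6V$. In such a box $E$ has density at most $K^{-5}$.

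By (T1), choose an exponential $L\ge K^3$ so that the densities of $E$ in $\Gamma_k$ and in $B_k$ differ by at most $K^{-5}$ for every $k$. Use a random affine hash to retain the indices $j\in\{0,\dots,L-1\}^n$ pairwise independently, each with probability $K^3/L^n$. Call a box *hit* if one of its retained grid points lies in $E$.

By Chebyshev's inequality, $B^*$ is hit with probability at least $1-2/K$. Each oversized box is hit with probability at most $2/K^2$, and there are at most $K$ boxes. Binary search on $|k|$ with existential queries finds the largest volume of a hit box. With probability at least $1-4/K$, this volume lies in $[V/K,K^6V]$. Output it, or output zero if no box is hit. When $V=0$ every box is oversized, so that case is covered too. ∎

## 6 Counting real points

To obtain a factor $1+\varepsilon$ we must count the points in Proposition 5.1. They can be doubly exponentially close together, so their leading digits do not distinguish them. We identify each point by the way the other points lie around it.

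**Lemma 6.1.** *Let $U\subseteq[0,1]$ be a finite set given by an existential formula of polynomial length. In randomised polynomial time one can construct a description of a map $\operatorname{fp}$ from $U$ to strings of polynomial length that is injective with probability at least $9/10$. The relation $\operatorname{fp}(x)=f$ is a conjunction of a $\Sigma_2$ formula and a $\Pi_2$ formula, both of polynomial length.*

The proof combines a weighted form of Pajor's counting of shattered sets [Pa] with the hashing ideas of Flajolet and Martin [FM] and of Valiant and Vazirani [VV].

*Proof.* By (T1) and (T2), $|U|\le2^b$ and distinct points of $U$ are at least $2^{-\beta}$ apart, with $b$ polynomial and $\beta$ exponential. A *radius* is a power of two between $2^{-\beta-3}$ and $4$. Write $U(x,r)=U\cap[x-r,x+r]$.

*Tests.* A *test* consists of a radius $r$ and an integer $0\le j\le24\cdot2^b$. A point $x$ passes it if $U$ meets $[x+(j-1)r,\,x+(j+2)r]$.

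Let $x<y$ be in $U$, put $h=y-x$, and let $r$ be the radius with $h/8<r\le h/4$. We claim that some test is passed by all of $U(x,r)$ and failed by all of $U(y,r)$. Let $z$ be the least point of $U$ with $z\ge y$ and $U\cap(z,z+2h]=\emptyset$. Then $z-y\le2^{b+1}h$, so $j=\lfloor(z-x)/r\rfloor$ is in the allowed range. For points of $U(x,r)$ the interval of the test $(r,j)$ contains $z$. For points of $U(y,r)$ it lies in $(z+h-3r,\,z+h+3r]$, which misses $U$. This proves the claim.

*Patterns.* Let $\mathcal T$ be the family of sets of at most $b+1$ tests. Choose a polynomially bounded $q$ with $2^q\ge4|\mathcal T|$. A *pattern* consists of a set $T\in\mathcal T$, listed in increasing order, and $q$ strings of length $b+1$. It *occurs* in $A\subseteq U$ if, for each of its strings, the first $|T|$ bits are the outcomes on $T$ of some point of $A$.

Let $\pi_T(A)$ be the fraction of the $2^{|T|}$ outcome vectors realised in $A$. The number of patterns occurring in $A$ is $2^{(b+1)q}w(A)$, where
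$$w(A)=\sum_{T\in\mathcal T}\pi_T(A)^q.$$
The term $T=\emptyset$ shows that $w(A)\ge1$ for non-empty $A$.

Suppose that a test $\tau$ is passed throughout $A$ and failed throughout $A'$, both non-empty. For $\tau\notin T$ and $|T|\le b$,
$$\pi_T(A\cup A')\ge\max(\pi_T(A),\pi_T(A')),\qquad \pi_{T\cup\{\tau\}}(A\cup A')\ge\min(\pi_T(A),\pi_T(A')).$$
Every other $T$ has $\pi_T(A),\pi_T(A')\le\frac12$. Those terms contribute at most $\frac14$ to each of $w(A)$ and $w(A')$. Consequently
$$w(A\cup A')\ge w(A)+w(A')-\tfrac12\ge\tfrac32\min(w(A),w(A')).\tag{3}$$

*The fingerprint.* Encode patterns injectively by strings of length $a$. For each $j\le a+2$, draw $O(b+1)$ independent random affine maps $\eta:\mathbb F_2^a\to\mathbb F_2^j$. Let $\rho_\eta(x)$ be the least radius $\rho$ such that a pattern with hash value zero occurs in $U(x,\rho)$, or $\infty$ if there is none.

For a radius $\rho$, let $s_\rho(x)$ be the least integer $s\ge0$ for which the window
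$$(x+s\rho/4,\ x+s\rho/4+4\rho]$$
misses $U$. Then $s_\rho(x)\le16\cdot2^b$. For every $\eta$, the string $\operatorname{fp}(x)$ records $\rho=\rho_\eta(x)$ and, if $\rho$ is finite, $s_\rho(x)$.

*Injectivity.* Take $x,y,h,r$ as above. Both $U(x,16r)$ and $U(y,16r)$ contain $U(x,r)\cup U(y,r)$. By (3), for one of the two points, the sets $P\subseteq P'$ of patterns occurring at radii $r$ and $16r$ satisfy $|P'|\ge\frac32|P|$.

Choose $j$ with $2|P'|\le2^j<4|P'|$. By pairwise independence, a hash of length $j$ vanishes somewhere on $P'$ and nowhere on $P$ with probability at least
$$|P'\setminus P|\,2^{-j}\bigl(1-|P'|2^{-j}\bigr)\ge\tfrac1{24}.$$
With a suitable number of repetitions, every pair $x<y$ has such a hash with probability at least $9/10$.

Suppose this holds and $\operatorname{fp}(x)=\operatorname{fp}(y)$. The hash just found gives a common recorded radius $\rho$ with $2r\le\rho\le16r$, so $\rho/4\le h\le4\rho$. It also gives a common value $s=s_\rho(x)=s_\rho(y)$. We have $s\ge1$, because window $0$ of $x$ contains $y$. The windows number $s$ of $x$ and of $y$ together form one interval that misses $U$. Since $h\ge\rho/4$, this interval contains window $s-1$ of $y$. That contradicts the minimality of $s_\rho(y)$.

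*Definability.* Passing a test is existential and failing it is universal. So the occurrence of a pattern with hash value zero in $U(x,\rho)$ is a $\Sigma_2$ condition. The equation $\rho_\eta(x)=\rho$ asserts this condition at $\rho$ and denies it at the preceding radius, with the evident modifications at the two ends. The equation $s_\rho(x)=s$ says that one window is empty and all earlier windows are occupied, which is $\Pi_2$. ∎

*Proof of Theorem 3.3(i).* Take $L$ as in Proposition 5.1, and let $Y$ be the union of the disjoint sets $Y_c$ over all grid points $c$. It has a $\Sigma_2$ definition of polynomial length. For $x\in Y$ let $k(x)$ be the index of the box containing $(d_1(x),\dots,d_n(x))$. Then
$$\widetilde V=L^{-n}\sum_{x\in Y}2^{-|k(x)|}.$$
If $Y$ is empty, output zero. Otherwise find $k_*=\min_{x\in Y}|k(x)|$ by binary search. Choose a polynomially bounded $a$ with $2^a\ge|Y|/\varepsilon$. The points with $|k(x)|>k_*+a$ contribute at most $\varepsilon\widetilde V$. The remaining points contribute $L^{-n}2^{-k_*-a}$ times the number of pairs $(x,j)$ with
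$$x\in Y,\qquad j\in\mathbb Z,\qquad 1\le j\le2^{k_*+a-|k(x)|}.\tag{4}$$

Consider the points $x\in[0,1]^n$ for which there is a grid point $c$ such that, for every $i$, one of $x_i\pm c_i$ lies in $Z_i(x_1,\dots,x_{i-1})$. Let $U$ be the set of their coordinates. It is finite, it has an existential definition of polynomial length, and $Y\subseteq U^n$.

Apply Lemma 6.1 to $U$. Let $\mathcal L$ consist of the strings
$$(\operatorname{fp}(x_1),\dots,\operatorname{fp}(x_n),j)$$
obtained from the pairs (4). If $\operatorname{fp}$ is injective, then $|\mathcal L|$ is the number of these pairs. Membership in $\mathcal L$ is a $\Sigma_3$ formula of polynomial length, and so the queries of Theorem 2.2 are $\Sigma_3$ sentences of polynomial length.

With probability at least $4/5$ we therefore obtain a number between $(1-\varepsilon)\widetilde V/(1+\varepsilon)$ and $(1+\varepsilon)\widetilde V$. By Proposition 5.1, it is below $v_0/2$ exactly when $V=0$, and in that case we output zero. Otherwise it is within a factor $1+O(\varepsilon)$ of $V$. Dividing $\varepsilon$ by a constant at the outset completes the proof. ∎

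*Proof of Theorem 3.3(iii).* Every construction above is polynomial in $\log(1/\varepsilon)$, except for the use of Theorem 2.2. For every choice of hashes, $|\mathcal L|$ is at most the number of pairs (4), and equality holds for some choice. So it suffices to count $\mathcal L$ exactly and to maximise over the hashes. This takes polynomial space, since $\Sigma_3\mathbb R\subseteq\mathrm{PSPACE}$. It can also be done by binary search with an oracle in $\mathrm{NP}^{\mathrm{PP}^{\Sigma_3\mathbb R}}$. By [Mei, Thm. 3], $\Sigma_3\mathbb R$ lies in the counting hierarchy, and hence so does this oracle class. ∎

## 7 Summary and open problems

| Task for Volume and FaultProb | Upper bound |
|---|---|
| factor $2^{\mathrm{poly}}$ | randomised polynomial time with an $\exists\mathbb R$ oracle |
| factor $1+1/\mathrm{poly}$ | randomised polynomial time with a $\Sigma_3\mathbb R$ oracle |
| factor $1+2^{-\mathrm{poly}}$ | polynomial space; counting hierarchy |

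Each task is $\exists\mathbb R$-hard already for identity networks. The following questions remain open.

1. Does an $\exists\mathbb R$ oracle suffice for a factor $2$? We use the additional alternations to select nearest critical values and to distinguish nearby real points.
2. Does Theorem 3.3(i), with a higher oracle, extend to universally defined sets? This would give relative estimates for the probability of *safety* when safety is the rare event.
3. Is there an analogue for sigmoidal activations, the case singled out in [Wu]? Our proof requires algebraic hypersurfaces.

We do not decide whether a failure probability equals a given threshold exactly. That is an equality problem for periods, and approximation does not settle it.
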